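# An Elementary Proof of the Sharp Cut-off in Bikernel Mixture Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**

Walther's upcrossing procedure for mixtures comes with a minimax theorem: among densities on $[0,1]$ that are bounded above and away from zero, it detects bimodality at a scale $h\to0$, $h\ge n^{-1+\epsilon}$, down to the exact threshold at which all tests fail. We prove this using only means and variances. The lower bound needs a bandwidth condition that is missing from the original statement. We prove it when $\limsup h^2\log n<1/4$ and show that it is false when $\liminf h^2\log n>1/4$. We also give a short proof of the underlying bound on upcrossings for location mixtures of a Pólya frequency density.

Keywords: bimodality, upcrossings, minimax, truncated likelihood ratio.

## 1 Introduction

How many components are needed to explain a sample from a location mixture

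$$f(x)=\sum_{j=1}^k p_j\,g(x-t_j) \tag{1}$$

when the component density $g$ is unknown? Tests of modality, such as those in [7, 10], can only find components that produce separate modes. Walther [12] instead counts upcrossings of linear combinations of a Gaussian kernel estimate and its derivative, which can reveal mixing in unimodal densities too. His main result, theorem 3 of [12], says that this wider scope costs nothing asymptotically when the density is in fact bimodal.

The proof in [12] draws on two outside sources. The upper bound uses the strong approximation of Komlós, Major and Tusnády. The lower bound needs an average of dependent likelihood ratios to converge, and for this it refers to an argument in [11]. The closest later treatment is lemma 7.4 of Dümbgen and Walther [4], which concerns alternatives with a single perturbation. It conditions on cell counts to gain independence, truncates, and then bounds moments of a suitably chosen fractional order. See [3] for the white noise model.

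Here the upper bound is Chebyshev's inequality at two points. For the lower bound we use the alternatives of [12], moved away from the boundary. Every product of distinct one-perturbation likelihood ratios has mean one, and this identity lets a single second moment calculation handle both perturbations at once. No Gaussian approximation, conditioning or fractional moment is needed. Truncating a likelihood ratio before taking its second moment is a standard device associated with Ingster, see e.g. [1, section 5].

Section 2 describes the procedure and reproves the upcrossing bound, theorem 1 of [12]. Section 3 states the minimax theorem and explains why its original form must be corrected for bandwidths that shrink very slowly. These proofs are in section 4. The coverage result, theorem 2 of [12], is neither used nor reproved.

## 2 Counting upcrossings

Let $\varphi$ be the standard normal density. Write $K_h=K(\cdot/h)/h$ for any kernel $K$, and $\bar f_h=\varphi_h\star f$. For $h>0$ and $|\lambda|<1$ put

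$$\bar s_{h,\lambda}=\frac{(1-|\lambda|)\,h\bar f_h'+\lambda\bar f_h}{\sigma_\lambda},\qquad \sigma_\lambda^2=\frac{(1-|\lambda|)^2+2\lambda^2}{4\sqrt\pi}.$$

A function has $k$ upcrossings through zero if it has the strict signs $-,+,\dots,-,+$ at some points $x_1<\dots<x_{2k}$.

The class $PF_\infty$ consists of the densities $g$ with $\det(g(x_i-y_j))\ge0$ for all increasing finite sequences $(x_i)$, $(y_j)$ of equal length. It contains the normal densities and, by the Cauchy–Binet formula, is closed under convolution [8].

**Theorem 1** ([12, theorem 1]) *Let $f$ be as in (1) with $g\in PF_\infty$. Then no $\bar s_{h,\lambda}$ has $k$ upcrossings through zero.*

**Proof of theorem 1:** We may assume that all $p_j>0$ and that $t_1<\dots<t_k$. The function $\bar s_{h,\lambda}$ is a positive multiple of $\bar f_h'+\mu\bar f_h$ for some real $\mu$. Suppose it has signs $-,+,\dots,-,+$ at $x_1<\dots<x_{2k}$. For small $b>0$, so does

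$$\bar f_h(x+b)-(1-\mu b)\bar f_h(x)=\sum_{j=1}^{2k}w_j\,\psi(x-y_j).$$

Here $\psi=\varphi_h\star g\in PF_\infty$, the nodes $y_{2j-1}=t_j-b$, $y_{2j}=t_j$ increase, and the weights $w_{2j-1}=p_j$, $w_{2j}=-(1-\mu b)p_j$ have signs $+,-,\dots,+,-$.

The matrix $M=(\psi(x_i-y_j))$ therefore reverses every sign of $w$, that is, $(Mw)_i=-\delta_iw_i$ with all $\delta_i>0$. So $M+\operatorname{diag}(\delta)$ is singular. But its determinant expands in the nonnegative principal minors of $M$:

$$\det\big(M+\operatorname{diag}(\delta)\big)=\sum_{S\subseteq\{1,\dots,2k\}}\det M_{S,S}\prod_{i\notin S}\delta_i\ \ge\ \prod_i\delta_i>0.\qquad\square$$

The finite difference is taken from [12]. The last step is the classical argument that such matrices cannot reverse signs [5, 6]; see [2] for its role in total positivity. It removes the need for strict total positivity and for the $(2k+1)$st alternation point used in [12].

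Now let $X_1,\dots,X_n$ be iid from $f$. Replacing $\bar f_h$ by $\hat f_h=n^{-1}\sum_i\varphi_h(\cdot-X_i)$ in $\bar s_{h,\lambda}$ gives $\hat s_{h,\lambda}$. For a critical value $q\geq0$ define

$$U_{n,h}(x)=\left(q+\sqrt{2\log^+\frac1{h\hat f_h(x)}}\right)\sqrt{\frac{\hat f_h(x)}{nh}}.$$

The procedure of [12] looks for upcrossings of $\hat s_{h,\lambda}$ through the band $[-U_{n,h},U_{n,h}]$, over all $\lambda$ and all $h$ in a set $H_n$. In particular, it detects bimodality if

$$\hat s_{h,0}(x)<-U_{n,h}(x)\quad\text{and}\quad \hat s_{h,0}(y)>U_{n,h}(y) \tag{2}$$

for some $x<y$ and $h\in H_n$.

## 3 The cut-off for detecting bimodality

The threshold is easy to guess. The unit interval contains on the order of $1/h$ separate windows of width $h$, so noise alone produces standardized slopes of about $\sqrt{2\log(1/h)}$. A steeper slope should be visible, and a flatter one should be lost in the noise.

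For the formal statement, fix $0<c<1<C$ and $\epsilon>0$, and let

$$h=h(n)\to0,\qquad h\ge n^{-1+\epsilon}. \tag{3}$$

Let $\mathcal D$ be the class of densities that vanish outside $[0,1]$ and lie between $c$ and $C$ on $[0,1]$. The *$l$-drop* of a function $u$ is the supremum of

$$\min\{u(x_1)-u(x_2),\ u(y_2)-u(y_1)\}$$

over $x_1<x_2<y_1<y_2$ with $x_2-x_1\le l$ and $y_2-y_1\le l$. (The infimum printed in [12] has to be read as a supremum.) The alternatives are

$$\mathcal F_n(d)=\left\{f\in\mathcal D:\ l\text{-drop of }\sqrt{\bar f_h}\ \ge\ d\,l\sqrt{\frac{\log(1/h)}{8\sqrt\pi\,nh^3}}\ \text{ for some }l>0\right\}.$$

A test is a function $\Psi_n$ of the sample with values in $[0,1]$, giving the probability of declaring bimodality. Expectation under the uniform density is denoted by $E_0$.

**Theorem 2** (cf. [12, theorem 3]) *Assume (3).*

*(1) Let $d<1$ and $\limsup h^2\log n<1/4$. If $\limsup E_0\Psi_n\le\alpha$, and in particular if the $\Psi_n$ are tests of unimodality with levels $\alpha_n\to\alpha$, then*

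$$\limsup_{n\to\infty}\ \inf_{f\in\mathcal F_n(d)}E_f\Psi_n\le\alpha.$$

*(2) Let $d>1$ and $h(n)\in H_n$. Let $q$ be fixed, or more generally $q=o(\sqrt{\log(1/h)})$. Then*

$$\lim_{n\to\infty}\ \inf_{f\in\mathcal F_n(d)}P_f(\text{the upcrossing procedure detects bimodality})=1.$$

The condition on $h^2\log n$ holds whenever $h=o(1/\sqrt{\log n})$, so it covers every polynomial bandwidth. It is not stated in [12], but it cannot be dropped, and the constant $1/4$ cannot be increased:

**Theorem 3** *Let $h\to0$ with $\liminf h^2\log n>1/4$. There are tests whose rejection probability tends to 0 uniformly over all unimodal densities, and to 1 uniformly over $\mathcal F_n(d)$ for each $d>0$.*

**Remarks:**

1. The cause is a boundary effect. The smoothed uniform density is not quite flat. When $h$ shrinks very slowly, its slope overwhelms perturbations of the critical size, and the perturbed densities no longer belong to $\mathcal F_n(d)$. This is the only place where the proof of theorem 2 uses the extra condition.

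2. We make no claim about the lower bound in the borderline case $h^2\log n\to1/4$.

## 4 Appendix

**Proof of theorem 2:** Throughout, $n$ is large. Put

$$L=\log(1/h),\qquad \tau=\sqrt{\frac{2L}{nh}},\qquad \kappa=\frac{\varphi'}{\sigma_0},\qquad R_f=\frac{\bar s_{h,0}}{\tau\sqrt{\bar f_h}}.$$

Then $L\to\infty$, $\tau\to0$, $\int\kappa^2=1$ and $\bar s_{h,0}=\kappa_h\star f$. Moreover

$$\Big(\sqrt{\bar f_h}\Big)'=R_f\,\sqrt{\frac{L}{8\sqrt\pi\,nh^3}}, \tag{4}$$

so $R_f$ is the slope in the units that define $\mathcal F_n(d)$.

*Part (1).* We first construct the alternatives. Choose $b>0$ with $\rho:=\int_{-b}^b\kappa^2\in(d,1)$. Choose $\gamma\in(0,1/4)$ such that eventually $h^2\log n\le(\frac12-2\gamma)^2$. Take grids

$$A\subset[\tfrac12-2\gamma,\tfrac12-\gamma],\qquad B\subset[\tfrac12+\gamma,\tfrac12+2\gamma],$$

each with $m=\lfloor\gamma/(2bh)\rfloor$ points at spacing $2bh$. Define

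$$v_a(t)=\mp\,\tau\,\kappa\Big(\frac{a-t}h\Big)1(|a-t|<bh),$$

with the minus sign for $a\in A$ and the plus sign for $a\in B$. These functions live on disjoint subintervals of $[0,1]$, and

$$\int v_a=0,\qquad \|v_a\|_\infty=O(\tau),\qquad n\int v_a^2=2\rho L. \tag{5}$$

Hence $f_{xy}=1_{[0,1]}+v_x+v_y\in\mathcal D$ for $x\in A$, $y\in B$. All estimates below are uniform in $x$ and $y$.

The three terms of $(\kappa_h\star f_{xy})(x)$ satisfy

$$\begin{aligned}
(\kappa_h\star1_{[0,1]})(x)&=\big[\varphi(x/h)-\varphi((1-x)/h)\big]/\sigma_0=O(n^{-1/2})=o(\tau),\\
(\kappa_h\star v_x)(x)&=-\rho\tau,\\
|(\kappa_h\star v_y)(x)|&\le\|v_y\|_\infty\int_{|u|\ge\gamma/h}|\kappa(u)|\,du=o(\tau),
\end{aligned}$$

where the first line uses the choice of $\gamma$. Also $(\varphi_h\star f_{xy})(x)\to1$. Thus $R_{f_{xy}}(x)\to-\rho$, and in the same way $R_{f_{xy}}(y)\to\rho$. Since $\rho>d$, (4) shows that $f_{xy}\in\mathcal F_n(d)$, by taking $l$ small.

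Next we show that no test can find these alternatives. Let $Z_a=\prod_{i=1}^n(1+v_a(X_i))$. The $v_a$ live on disjoint sets, so $\prod_{a\in S}Z_a$ is the likelihood ratio of a sample from the density $1_{[0,1]}+\sum_{a\in S}v_a$. Therefore

$$E_0\prod_{a\in S}Z_a=1\qquad\text{for every }S\subseteq A\cup B. \tag{6}$$

Fix $\beta\in(\rho,1)$, put $T=e^{\beta L}=o(m)$, and define

$$W=\frac1{m^2}\sum_{x\in A}(Z_x\wedge T)\sum_{y\in B}(Z_y\wedge T).$$

Under $f_{xy}$, for $a\in\{x,y\}$, the iid sum $\log Z_a$ has mean

$$n\int(1+v_a)\log(1+v_a)=n\int\big(v_a+\tfrac12v_a^2+O(|v_a|^3)\big)=(\rho+o(1))L$$

by (5). Its variance is at most $n\int(1+v_a)\log^2(1+v_a)=O(L)$. Chebyshev's inequality gives $P_{f_{xy}}(Z_a>T)=O(1/L)$, and so

$$E_0W\ge\frac1{m^2}\sum_{x,y}P_{f_{xy}}(Z_x\le T,\ Z_y\le T)\to1.$$

For the second moment, use the truncation on the diagonal only:

$$\Big(\sum_{x\in A}Z_x\wedge T\Big)^2\le\sum_{x\ne x'}Z_xZ_{x'}+T\sum_xZ_x.$$

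Multiply this by the same inequality for $B$. Every resulting term is a multiple of a product of distinct $Z_a$, so (6) gives $E_0W^2\le(1+T/m)^2\to1$.

The two moment bounds yield $E_0(W-1)^2\to0$. Finally, $W\le m^{-2}\sum_{x,y}Z_xZ_y$, and hence

$$\frac1{m^2}\sum_{x,y}E_{f_{xy}}(1-\Psi_n)\ \ge\ E_0\big[W(1-\Psi_n)\big]\ \ge\ 1-E_0\Psi_n-E_0|W-1|.$$

So the power at some $f_{xy}$ is at most $\alpha+o(1)$.

*Part (2).* Fix $d'\in(1,d)$ and let $f\in\mathcal F_n(d)$. By (4) and the mean value theorem there are nonrandom points $x<y$ with $R_f(x)\le-d'$ and $R_f(y)\ge d'$. Since $\bar f_h'$ is positive on $(-\infty,0]$ and negative on $[1,\infty)$, both points lie in $(0,1)$. On this interval $c/3\le\bar f_h\le C$.

At $z\in\{x,y\}$, the estimates $\hat f_h(z)$ and $\hat s_{h,0}(z)$ are iid averages with means $\bar f_h(z)$ and $\bar s_{h,0}(z)$. Since $\int\varphi^2\le\int\kappa^2=1$, both variances are at most $C/(nh)=o(\tau^2)$. Chebyshev's inequality therefore gives, uniformly in $f$,

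$$\frac{\hat s_{h,0}(z)}{\tau\sqrt{\bar f_h(z)}}=R_f(z)+o_P(1),\qquad \frac{U_{n,h}(z)}{\tau\sqrt{\bar f_h(z)}}=1+o_P(1).$$

As $d'>1$, the probability of (2) tends to one uniformly. $\square$

The remaining proof serves only to show that the bandwidth condition is needed.

**Proof of theorem 3:** We use a version of the dip test [7]. For a distribution function $F$, let $D(F)=\inf_G\|F-G\|_\infty$, where $G$ ranges over the distribution functions with a unimodal density.

For large $n$ the class $\mathcal F_n(d)$ is nonempty. Indeed $\log(1/h)/(nh^3)\to0$, so it eventually contains any fixed $f\in\mathcal D$ that is smooth on $(0,1)$ and has a negative slope followed by a positive one. We claim that the distribution function $F$ of every $f\in\mathcal F_n(d)$ satisfies

$$D(F)\ge c'h^3e^{-1/(8h^2)}, \tag{7}$$

where $c'>0$ depends only on $c$.

As in part (2) above, $\bar f_h'$ passes from negative to positive inside $(0,1)$. So there is $z\in(0,1)$ with $\bar f_h'(z)=0$ and $\bar f_h''(z)\ge0$. By reflection we may assume $z\le1/2$.

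Let $G$ have a unimodal density $u$ with mode $\mu$. If $\mu>2$, then $G$ gives $[1,2]$ at least as much mass as $[0,1]$, so $\|F-G\|_\infty\ge1/4$. Otherwise put $a=\mu\vee h^2$, $p(t)=\varphi_h(z-t)$ and

$$K(t)=\big((t\vee h^2)-a\big)p(t)=(t-a)p(t)+\eta(t),\qquad \eta(t)=(h^2-t)^+p(t).$$

We have $K\le0$ to the left of $\mu$ and $K\ge0$ to the right. For $r>0$, each nonempty level set $\{u>r\}$ is a bounded interval whose closure contains $\mu$, so the integral of $K'$ over it is nonnegative. Integrating over $r$ gives $\int K'u\ge0$.

On the other hand, $(t-a)p=-h^2p'+(z-a)p$, so

$$\int\big((t-a)p\big)'f=-h^2\bar f_h''(z)-(z-a)\bar f_h'(z)\le0.$$

On $(0,h^2)$ we have $\eta'(t)=p(t)\big[(h^2-t)(z-t)/h^2-1\big]\le0$, and $\eta$ vanishes beyond $h^2$. Hence

$$\int\eta'f\le-c\,\eta(0)\le-c\,h\,\varphi\Big(\frac1{2h}\Big).$$

Combining these three bounds and integrating by parts,

$$c\,h\,\varphi\Big(\frac1{2h}\Big)\le\int K'(u-f)\le \mathrm{TV}(K')\,\|F-G\|_\infty.$$

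Since $0<a\le2$, the total variation of $K'$ satisfies

$$\mathrm{TV}(K')\le\|p\|_\infty+2\int|p'|+\int(|t-z|+3)\,|p''(t)|\,dt=O(h^{-2}).$$

This proves (7).

By assumption there is $\theta<1/2$ with $1/(8h^2)\le\theta\log n$ for large $n$. The right side of (7) is then at least a constant times $n^{-\theta}(\log n)^{-3/2}$. This eventually exceeds $2r_n$, where $r_n=n^{-1/2}\log n$.

Let $\hat F_n$ be the empirical distribution function, and reject when $D(\hat F_n)>r_n$. Since $|D(\hat F_n)-D(F)|\le\|\hat F_n-F\|_\infty$, an error of either kind requires $\|\hat F_n-F\|_\infty>r_n$. By the Dvoretzky–Kiefer–Wolfowitz inequality [9], this has probability at most $2e^{-2nr_n^2}\to0$, whatever $F$ is. $\square$
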